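# Sporadicity in Decentralized Federated Learning: The Optimality Gap of Every Instance

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized sporadic federated learning (`DSpodFL`), devices compute gradients and exchange models at random times. For strongly convex objectives and a constant step size, the existing guarantee is an upper bound that needs independence over time, near-certain participation, and a step size tied to the spectral gap. We replace it with a two-sided estimate. For every objective with condition number $\kappa$, every graph and every stationary pattern of sporadicity, the limiting last-iterate error of the active devices lies between $1/4$ and $\kappa^2$ times one explicit quantity. The width of this window is optimal up to a factor of four. Under independence, we evaluate the gap in closed form and find the geometric rate up to a factor of two in the exponent. Under temporal correlations on a fixed network, we identify two scalar statistics that determine their effect on the gap.

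## 1 Introduction

Decentralized federated learning trains a model without a server. Devices take stochastic gradient descent (SGD) steps on their own data and average their models with those of their neighbors (Koloskova et al., 2020). Since processors and links are not always available, `DSpodFL` attaches a random indicator to each SGD step and each exchange. It was introduced in *Sporadicity in Decentralized Federated Learning: Theory and Algorithm*, cited below as [S]. A later version is Zehtabi et al. (2025).

Theorem 4.1 of [S] states geometric convergence to a neighborhood of the optimum. It has four limitations. The indicators are independent over time. The step size shrinks with the spectral gap. The contraction argument needs every device to compute with probability above $1-1/(2\kappa^2)$ (see Sec. 4.2). Finally, the bound is one-sided, so it does not say how large the neighborhood is for a given problem. We address all four, without changing the algorithm:

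- We locate the error of the active devices within a factor $4\kappa^2$, for each objective, graph and stationary law of the indicators (Theorem 4.1). The factor depends on nothing else, and no mixing assumption is made.
- In the setting of [S], we give a closed form for the gap, with upper and lower bounds whose ratio is free of the network size and the link probabilities (Theorem 4.2). All positive computation probabilities are allowed.
- For correlated sporadicity on a fixed network, we give a four-term formula for the gap (Theorem 4.3). Temporal correlations are left open in [S] and in Zehtabi et al. (2026).

| Paper | Sporadic SGDs | Sporadic Aggregations | Any Stationary Law | Two-Sided for Each Objective |
|---|:-:|:-:|:-:|:-:|
| Koloskova et al. (2020) | | ✓ | | |
| [S]; Zehtabi et al. (2025) | ✓ | ✓ | | |
| Versini et al. (2026) | | | | small-step expansion |
| Takezawa et al. (2026) | | | | |
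| **This paper** | ✓ | ✓ | ✓ | ✓ |

*Table 1: Scope of the closest analyses.*

## 2 Related Work

**Sporadic SGDs.** With a server, Wang & Ji (2022) give upper bounds for correlated participation. Chandak et al. (2026) bound the error of single-agent stochastic approximation under long-range dependent noise. In our problem the indicators multiply the gradients, and may be correlated with the links.

**Sporadic Aggregations.** Koloskova et al. (2020) treat random mixing matrices through an expected consensus rate. Redder et al. (2022) prove asymptotic convergence under dependent communication. For a fixed mixing matrix and the adapt-then-combine update, Takezawa et al. (2026) replace the spectral gap by the full spectrum in the noise term. The gap remains in their heterogeneity term and their geometric rate. In that setting, Versini et al. (2026) expand the bias and variance for small steps under higher-order smoothness. We know of no earlier two-sided estimate that holds for each objective, uniformly over networks and sporadicity patterns.

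**Techniques.** Comparing a sector-bounded nonlinearity with a linear system goes back to Zames (1966). Larsson & Michelusi (2025) develop a contraction view of decentralized gradient descent. The time shift in Lemma 4.2 is the idea behind Kac's recurrence formula (Kac, 1947). Effective resistances describe noisy consensus in Jadbabaie & Olshevsky (2015) and, for random graphs, in Vizuete et al. (2020). Weighting errors by an inverse Hessian or Laplacian, as in Lemma B.1, appears in Berthier et al. (2020). Cuts govern the large deviations of random consensus in Bajović et al. (2012).

## 3 Methodology

### 3.1 Decentralized FL with Sporadicity

There are $m\ge2$ devices, and $\theta^\star\in\mathbb R^n$ minimizes $F=\frac1m\sum_iF_i$. From deterministic initial models, `DSpodFL` runs

$$\theta_i^{(k+1)}=\theta_i^{(k)}+\sum_{j\ne i}r_{ij}\hat v_{ij}^{(k)}\big(\theta_j^{(k)}-\theta_i^{(k)}\big)-\alpha v_i^{(k)}\big(\nabla F_i(\theta_i^{(k)})+\epsilon_i^{(k)}\big).\tag{1}$$

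Here $v_i^{(k)}$ and $\hat v_{ij}^{(k)}=\hat v_{ji}^{(k)}$ take values in $\{0,1\}$. We call the collection of all these indicators the *schedule*. We measure the error of all devices and the error of the active devices:

$$\Gamma_k=\frac1m\sum_i\mathbb E\|\theta_i^{(k)}-\theta^\star\|^2,\qquad \Gamma_k^v=\frac1m\sum_i\mathbb E\big[v_i^{(k)}\|\theta_i^{(k)}-\theta^\star\|^2\big].$$

Their upper limits as $k\to\infty$ are $\Gamma$ and $\Gamma^v$. In the terms of [S], $\Gamma_k$ is the average model error plus $1/m$ times the consensus error.

### 3.2 Matrix Form and Quadratic Proxies

We stack the devices' vectors as rows. For a matrix $X$ with rows $x_i$, let $|X|^2=\frac1m\sum_i\|x_i\|^2$, and let $[X]$ be the vector with entries $\|x_i\|^2$. Put

$$L^{(k)}=\sum_{i<j}r_{ij}\hat v_{ij}^{(k)}(e_i-e_j)(e_i-e_j)^T,\qquad P^{(k)}=I-L^{(k)},\qquad V^{(k)}=\operatorname{diag}(v^{(k)}).$$

Let $G$ have rows $g_i=\nabla F_i(\theta^\star)$. Let $E^{(k)}$ have rows $\epsilon_i^{(k)}$, with $E^{(k)}=0$ for $k<0$.

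The *proxy with curvature* $\lambda$ replaces $\nabla F_i(\theta)$ by $g_i+\lambda(\theta-\theta^\star)$ and keeps the same schedule and noise. Its error obeys

$$Z_\lambda^{(k+1)}=Q_\lambda^{(k)}Z_\lambda^{(k)}-\alpha V^{(k)}(G+E^{(k)}),\qquad Q_\lambda^{(k)}=P^{(k)}-\alpha\lambda V^{(k)}.\tag{2}$$

Write $Q^{(k:s)}=Q^{(k)}\cdots Q^{(s)}$, with the value $I$ if $k<s$, and set $\Pi^{(k,t)}=Q_\lambda^{(k-1:t+1)}V^{(t)}$. We use the solution $Z_\lambda^{(k)}=-\alpha\sum_{t=-\infty}^{k-1}\Pi^{(k,t)}(G+E^{(t)})$.

## 4 Convergence Analysis

Sec. 4.1 lists the assumptions. Sec. 4.2 compares `DSpodFL` with its proxies, evaluates the proxies, and states the resulting theorems.

### 4.1 Assumptions

**Assumption 4.1 (Weights)** *The matrix $R=[r_{ij}]$ is symmetric and stochastic, and $r_0=\min_ir_{ii}>0$.*

Metropolis–Hastings weights satisfy this assumption. Halving their off-diagonal entries gives $r_0\ge1/2$ on every graph. We call weights with $r_0\ge 1/2$ *lazy*.

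**Assumption 4.2 (Objectives)** *Each $F_i$ is $\mu$-strongly convex and $\beta$-smooth.*

We write $\kappa=\beta/\mu$, $\eta=\alpha\mu$ and $\delta=\max_i\|g_i\|$.

**Assumption 4.3 (Gradient noise)** *Conditionally on the schedule and the earlier noise, $\epsilon_i^{(k)}$ has mean zero and second moment at most $\sigma_i^2$, and $\langle\epsilon_i^{(k)},\epsilon_j^{(k)}\rangle$ has mean zero for $i\ne j$.*

Let $\sigma=\max_i\sigma_i$. The noise is *exact* if these second moments equal $\sigma_i^2$, which may be zero. Only the lower bounds need exactness.

**Assumption 4.4 (Sporadicity)** *The schedule is a stationary process indexed by $\mathbb Z$, with $d_i=\mathbb Ev_i^{(k)}>0$.*

Put $D=\operatorname{diag}(d_i)$, $\bar d=\frac1m\sum_id_i$, $\Delta=d_{\max}/d_{\min}$ and $\bar L=\mathbb EL^{(k)}$. The schedule is *memoryless* if the indicators of distinct devices and links in each iteration are pairwise uncorrelated, and jointly independent of all earlier indicators and noise. This is the setting of Theorem 4.1 of [S]. In that case

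$$d_{\min}\Gamma_k\le\Gamma_k^v\le d_{\max}\Gamma_k.\tag{3}$$

### 4.2 Main Results

All four assumptions are in force. Unless another range is stated, $\alpha\beta\le r_0$. For $\lambda\in\{\mu,\beta\}$, the matrix $Q_\lambda^{(k)}$ is then entrywise nonnegative, and $Q_\lambda^{(k)}\mathbf 1+\alpha\lambda v^{(k)}=\mathbf 1$. Telescoping gives $\alpha\lambda\sum_{t<k}\Pi^{(k,t)}\mathbf 1\le\mathbf 1$, so the proxy is well defined. Set

$$f_{\lambda,i}^{(k)}=\alpha^2\Big\|\sum_{t<k}\sum_j\Pi_{ij}^{(k,t)}g_j\Big\|^2+\alpha^2\sum_{t<k}\sum_j\big(\Pi_{ij}^{(k,t)}\big)^2\sigma_j^2,\qquad \mathcal Z_\lambda=\frac1m\sum_i\mathbb E\big[v_i^{(0)}f_{\lambda,i}^{(0)}\big].\tag{4}$$

Given $\lambda$, the number $\mathcal Z_\lambda$ depends on the learning problem only through the $g_i$ and $\sigma_i$. Our first lemma compares the algorithm with its proxies, device by device, on every sample path.

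**Lemma 4.1 (Comparison)** *(Proof in Appendix C.) Let $X^{(k)}$ have rows $\theta_i^{(k)}-\theta^\star$, and let $W_\lambda=X-Z_\lambda$. Entrywise,*

*(a)* $[W_\beta^{(k+1)}]\le Q_\mu^{(k)}[W_\beta^{(k)}]+\eta(\kappa-1)^2V^{(k)}[Z_\beta^{(k)}]$,

*(b)* $[W_\mu^{(k+1)}]\le Q_\mu^{(k)}[W_\mu^{(k)}]+\eta(\kappa-1)V^{(k)}[Z_\mu^{(k)}]$,

*(c)* $[W_\beta^{(k+1)}]\le Q_\beta^{(k)}[W_\beta^{(k)}]+\alpha\beta(1-1/\kappa)^2V^{(k)}[X^{(k)}]$.

The next lemma solves such recursions using stationarity alone.

**Lemma 4.2 (Transport)** *(Proof in Appendix D.) Let $f^{(k)}\in\mathbb R_+^m$ be jointly stationary with the schedule. If nonnegative vectors satisfy $q^{(0)}\le B^2\mathbf 1$ and $q^{(k+1)}\le Q_\mu^{(k)}q^{(k)}+\eta V^{(k)}f^{(k)}$, then*

$$\frac1m\mathbb E\big[v^{(k)T}q^{(k)}\big]\le B^2\tau_k+\frac1m\mathbb E\big[v^{(0)T}f^{(0)}\big],\qquad \tau_k:=\frac1m\mathbb E\big[v^{(k)T}Q_\mu^{(k-1:0)}\mathbf 1\big]\le\frac1{\eta(k+1)}.$$

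For memoryless schedules, the proxies have a closed form. Let $M_\lambda=\bar L+\alpha\lambda D$, $\varsigma_i=d_i(\sigma_i^2+(1-d_i)\|g_i\|^2)$, and

$$\mathcal R_\lambda=\alpha^2|M_\lambda^{-1}DG|^2+\frac{\alpha^2}m\sum_i(M_\lambda^{-1})_{ii}\,\varsigma_i.\tag{5}$$

**Proposition 4.1 (Quadratic problems)** *(Proof in Appendix E.) Let the schedule be memoryless.*

*(a) We have $\frac15d_{\min}\mathcal R_\lambda\le\mathcal Z_\lambda\le\frac5{r_0}d_{\max}\mathcal R_\lambda$.*

*(b) Suppose $F_i$ is quadratic with Hessian $A_i$. Suppose the noise vectors are independent of each other and of the schedule, with covariances $\Sigma_i$. Put $M=\bar L\otimes I_n+\alpha\operatorname{diag}(d_iA_i)$ and*

$$\mathcal R=\frac{\alpha^2}m\big\|M^{-1}(d_ig_i)_{i\le m}\big\|^2+\frac{\alpha^2}m\sum_id_i\operatorname{tr}\Big[(M^{-1})_{ii}\big(\Sigma_i+(1-d_i)g_ig_i^T\big)\Big],$$

*where $(M^{-1})_{ii}$ is an $n\times n$ block. Then $\mathcal R/5\le\Gamma\le5\mathcal R/r_0$.*

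Thus, up to constants, random links act only through their expected Laplacian. With lazy weights, the constants in (b) are absolute. We now return to general objectives. Let $B_0=\max_i\|\theta_i^{(0)}-\theta^\star\|+\delta/\mu$.

**Theorem 4.1 (Convergence guarantees for every instance)** *(Proof in Appendix F.) For every stationary schedule and every $k\ge0$,*

$$\sqrt{\Gamma_k^v}\le B_0\sqrt{\tau_k}+\sqrt{\min\{\kappa^2\mathcal Z_\beta,\ 2\kappa\mathcal Z_\mu\}}.\tag{6}$$

*If the noise is exact, then*

$$\tfrac14\mathcal Z_\beta\le\Gamma^v\le\min\{\kappa^2\mathcal Z_\beta,\ 2\kappa\mathcal Z_\mu\}.\tag{7}$$

The lower bound holds for each objective. Once the gradients at the optimum are fixed, no choice of curvatures beats the stiffest isotropic quadratic by more than a factor of four. Sec. 5 shows that the powers of $\kappa$ in (7) and the exponent in $\tau_k=O(1/k)$ are optimal.

For the next two theorems, let $\theta^\circ$ minimize $\sum_id_iF_i$. A superscript $\circ$ on $g_i,G,\delta,\varsigma_i,\Gamma_k$ or $\Gamma$ means that $\theta^\circ$ replaces $\theta^\star$. Strong convexity and $\sum_ig_i=0$ give

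$$\|\theta^\circ-\theta^\star\|\le\frac1{\mu\bar d}\Big\|\frac1m\sum_id_ig_i\Big\|\le\frac{(d_{\max}-d_{\min})\delta}{2\mu\bar d}.\tag{8}$$

Let $J=\mathbf 1\mathbf 1^T/m$, and let $\tilde\rho=\|\mathbb E[(P^{(k)})^2]-J\|$ be the consensus factor of [S]. Define

$$\gamma=\min\big\{1,\ \max\{1+\lambda_{\min}(R),\ 1-\sqrt{\tilde\rho}\}\big\}.$$

Lazy weights have $\gamma=1$.

**Theorem 4.2 (Memoryless sporadicity)** *(Proof in Appendix G.) Let the schedule be memoryless.*

*(a) Let $\lambda_*=\lambda_{\min}(\bar L+\alpha\mu D)\ge\alpha\mu d_{\min}$. Then*

$$\Gamma_k\le2\Delta B_0^2(1-\lambda_*)^k+\frac{10\Delta}{r_0}\min\{\kappa^2\mathcal R_\beta,\ 2\kappa\mathcal R_\mu\}.\tag{9}$$

*If the noise is exact, then $\Gamma\ge\mathcal R_\beta/(20\Delta)$.*

*(b) Let the graph of $\bar L$ be connected, and let $\bar L^\dagger$ be its pseudoinverse. For every $\alpha\le\gamma/(2\beta)$,*

$$\Gamma_k^\circ\le4\Big(1-\frac{\alpha\mu d_{\min}}4\Big)^k\Gamma_0^\circ+\frac{16\alpha\sum_i\varsigma_i^\circ}{\mu d_{\min}m^2}+\frac{130\kappa\Delta\alpha^2}\gamma\Big(|\bar L^\dagger DG^\circ|^2+\frac1m\sum_i\bar L_{ii}^\dagger\varsigma_i^\circ\Big).\tag{10}$$

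We compare this with [S], in the notation of that paper. Its theorem needs $\rho(\Phi)<1$ for a nonnegative matrix $\Phi$ whose first diagonal entry is

$$\phi_{11}=1-\eta(1+\eta-\eta^2)+2\eta(1+\eta)\kappa^2(1-d_{\min}).$$

Since $\rho(\Phi)\ge\phi_{11}$, this forces $d_{\min}>1-1/(2\kappa^2)$ and $1-\rho(\Phi)\le2\eta$. The gap stated there is therefore at least $(1-d_{\min})\delta^2/\mu^2$, however small $\alpha$ is. Here only the square of (8) persists, and it vanishes when the $d_i$ are equal.

In the same regime, the step-size condition in Proposition 4.1 of [S] implies $\alpha\beta\le(1-\sqrt{\tilde\rho})/2$. So (10) covers that whole range, and with lazy weights it covers $\alpha\le1/(2\beta)$ on every connected graph. No statement of [S] is used in our proofs.

Finally, we evaluate the error of all devices under temporal correlations. Let

$$a_i^{(k)}=\eta\sum_{t\ge0}(1-\eta)^tv_i^{(k-1-t)}$$

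be the recent activity of device $i$. Let $T$ be the least $t\ge1$ such that the links of positive weight used in iterations $-t,\dots,-1$ connect all devices. Set $T=\infty$ if there is no such $t$. Put

$$\mathcal S=\max_i\operatorname{Var}\big(a_i^{(0)}\big),\qquad \mathcal T=\mathbb E\big[\min\{1,\eta T\}^2\big],\qquad \mathcal G=\|\theta^\circ-\theta^\star\|^2+\alpha\sigma^2+\mathcal S+\mathcal T.$$

**Theorem 4.3 (Correlated sporadicity)** *(Proof in Appendix H.) Let the schedule be ergodic and $\alpha\beta\le r_0/2$. Then $\Gamma\le C\mathcal G$. We also have $\Gamma\ge\mathcal G/C$ under three further conditions:*

*(i) the noise is exact;*

*(ii) $v_i^{(k)}$ and $v_j^{(t)}$ are uncorrelated for all $i\ne j$ and all $k,t$;*

*(iii) $\sum_{i\in S}d_ig_i^\circ\ne0$ for every nonempty proper subset $S$ of the devices.*

*The constant $C$ depends only on $m,R,\mu,\beta$, the $d_i$ and the $g_i^\circ$.*

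The constant is uniform over step sizes and over all temporal dependence. Condition (iii) says that no proper subset of the devices already has $\theta^\circ$ as its weighted minimizer. If the graph of $\bar L$ is connected, the ergodic theorem gives $\mathcal S,\mathcal T\to0$ as $\alpha\to0$.

## 5 Analytical Evaluation

We test the bounds on solvable examples. No numerical experiments are reported.

**The factor $\kappa^2$.** Take two devices joined with weight $r$, with all indicators equal to one, no noise, and $g_1=-g_2=e_1$. Then $\mathcal Z_\lambda=\alpha^2/(2r+\alpha\lambda)^2$. Both isotropic quadratics are admissible, and the ratio of their gaps tends to $\kappa^2$ as $r\to0$. Any estimate that sees the objectives only through $\mu,\beta$ and $G$ must therefore allow a window of ratio $\kappa^2$.

**The factor $\kappa$.** In the same example, take quadratics on $\mathbb R^2$ with Hessians

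$$A_{1,2}=\begin{pmatrix}\mu+\beta-h&\pm c\\ \pm c&h\end{pmatrix},\qquad h=\frac{2\mu\beta}{\mu+\beta},\qquad c^2=\mu\beta-h^2.$$

Their eigenvalues are $\mu$ and $\beta$. The limiting errors are $(\pm s,t)$, where $cs+ht=0$ and $2rs+\alpha((\mu+\beta-h)s+ct+1)=0$. As $\alpha\to0$ with $r$ fixed, $\Gamma^v/\mathcal Z_\mu\to1+c^2/h^2=(\kappa+1)^2/(4\kappa)$.

**The rates.** Take $F_i=\frac\mu2\|\theta\|^2$ and no noise. For a memoryless schedule, $\mathbb EX^{(k)}=(I-M_\mu)^kX^{(0)}$. Starting along a bottom eigenvector of $M_\mu$ gives $\Gamma_k\ge(1-\lambda_*)^{2k}\Gamma_0$. So the exponent in (9) is optimal up to a factor of two on every network.

Now let all devices start from the same nonzero model and compute at the epochs of one stationary renewal process whose gaps have tail of order $k^{-1-\varepsilon}$. The first computation occurs at time $k$ with probability of that same order. Hence $1/k$ in Lemma 4.2 cannot be replaced by a faster power.

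**Impact of sporadic aggregations.** Take an even ring with $r_{ij}=1/4$, memoryless links used with probability $b$, $d_i=1$, exact noise with $\sigma_i=\sigma$, and $g_i=(-1)^ig$. The eigenvalues of $\bar L$ are $b\sin^2(\pi j/m)$. For bounded $\kappa$, Theorem 4.2(a) gives

$$\Gamma\asymp\frac{\alpha^2\delta^2}{(b+\alpha\mu)^2}+\frac{\alpha\sigma^2}\mu\Big(\frac1m+\min\big\{1,\sqrt{\alpha\mu/b}\big\}\Big),$$

uniformly over such objectives, $m$, $b$ and $\alpha\le1/(2\beta)$. A spectral-gap bound has $\alpha^2\delta^2m^4/b^2$ in place of the first term, and [S] requires $\alpha\beta=O(b/m^2)$.

**Impact of correlated SGDs.** Suppose the hypotheses of both bounds in Theorem 4.3 hold, the $d_i$ are equal, and the links are memoryless on a connected graph. Then $\mathcal T=O(\alpha^2)$. Let the autocovariance of each $v_i$ be of order $(1+|t|)^{-c}$, with $0<c<1$. Since

$$\operatorname{Var}\big(a_i^{(0)}\big)=\frac\eta{2-\eta}\sum_{t\in\mathbb Z}(1-\eta)^{|t|}\operatorname{Cov}\big(v_i^{(0)},v_i^{(t)}\big),$$

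we get $\Gamma\asymp\alpha^c$. A memoryless schedule with the same probabilities has $\Gamma=O(\alpha)$.

## 6 Conclusion

We bounded the constant-step error of `DSpodFL` from both sides, for each strongly convex instance and each stationary schedule. We also evaluated the gap for memoryless and for correlated sporadicity.

Two questions remain. For general schedules, our network-free constants concern the active devices, while the constant in Theorem 4.3 depends on the network. It would also be useful to treat schedules that react to the iterates.

## A Notation

A superscript $+$ denotes iteration $k+1$, and an omitted superscript denotes iteration $k$. We write $\langle X,Y\rangle=\frac1m\sum_i\langle x_i,y_i\rangle$, $|X|_v^2=\langle X,VX\rangle$ and $|X|_D^2=\langle X,DX\rangle$. For square matrices, $\|\cdot\|$ is the spectral norm. Put $\ell=\beta-\mu$.

Fix a reference point $\theta'\in\{\theta^\star,\theta^\circ\}$, and let $G'$ be the corresponding matrix of gradients. Let $X$ and $N$ have rows $x_i=\theta_i-\theta'$ and $n_i=\nabla F_i(\theta_i)-\nabla F_i(\theta')$.

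A convex $c$-smooth function $f$ satisfies $\|\nabla f(a)-\nabla f(b)\|^2\le c\langle\nabla f(a)-\nabla f(b),a-b\rangle$ (Nesterov, 2004, Theorem 2.1.5). Apply this to $F_i$ and to $F_i-\frac\mu2\|\cdot\|^2$. Together with strong convexity, it gives

$$\langle x_i,n_i\rangle\ge\max\{\mu\|x_i\|^2,\|n_i\|^2/\beta\},\qquad n_i=\mu x_i+\ell y_i\ \text{ with }\ \|y_i\|^2\le\langle x_i,y_i\rangle.\tag{11}$$

If $\ell=0$, take $y_i=0$. For any splitting $x_i=w+z$, it follows that

$$\|w-y_i\|^2\le\|w\|^2+2\langle z,y_i\rangle-\|y_i\|^2\le\|w\|^2+\|z\|^2.\tag{12}$$

In particular, $\|x_i-y_i\|\le\|x_i\|$ and $\|y_i\|\le\|x_i\|$. With $Y$ the matrix of the $y_i$, update (1) becomes

$$X^+=Q_\beta X+\alpha\ell V(X-Y)-\alpha V(G'+E).\tag{13}$$

## B Intermediary Lemma

**Lemma B.1** *Consider the matrix recursion $z^+=z-\sum_a\xi_a(M_az+c_a)+e$, with a finite index set. Assume:*

- *The $\xi_a$ are Bernoulli$(p_a)$, pairwise uncorrelated, and jointly independent of the past.*
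- *The term $e$ has mean zero given the past and the current $\xi_a$, and $\mathbb E[ee^T]=\Sigma$.*
- *$M_a\succeq0$, $M=\sum_ap_aM_a\succ0$, and $\sum_aM_a\preceq(2-\varrho)I$ for some $\varrho\in(0,1]$.*

*Put $z_*=-M^{-1}\sum_ap_ac_a$ and*

$$\nu_0=\operatorname{tr}M^{-1}\Big(\Sigma+\sum_ap_a(1-p_a)c_ac_a^T\Big),\qquad \mathcal N=\|z_*\|_F^2+\nu_0.$$

*From any square-integrable start, $\mathbb E\|z^{(k)}\|_F^2$ converges to a limit in $[\mathcal N/5,\,5\mathcal N/\varrho]$. If $z^{(0)}=z_*$, the upper bound holds for every $k$, even if only $\mathbb E[ee^T]\preceq\Sigma$.*

*Proof.* Start at $z_*$. Put $u=z-z_*$ and $h_a=M_az_*+c_a$. Since $\sum_ap_ah_a=0$,

$$u^+=(I-M)u-\sum_a(\xi_a-p_a)(M_au+h_a)+e.$$

Thus $\mathbb Eu=0$, and $C_k=\mathbb E[u^{(k)}u^{(k)T}]$ satisfies $C_{k+1}=\mathcal L(C_k)+B$, where

$$\mathcal L(C)=(I-M)C(I-M)+\sum_ap_a(1-p_a)M_aCM_a,\qquad B=\Sigma+\sum_ap_a(1-p_a)h_ah_a^T.$$

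The map $\mathcal L$ preserves the semidefinite order and $C_0=0$. So $C_k$ increases with $k$, and smaller noise covariances can only decrease it. Next,

$$\operatorname{tr}M^{-1}\mathcal L(C)=\operatorname{tr}M^{-1}C-\operatorname{tr}KC,\qquad K=2I-M-\sum_ap_a(1-p_a)M_aM^{-1}M_a.\tag{14}$$

From $p_aM_a\preceq M$ we get $p_aM_a^{1/2}M^{-1}M_a^{1/2}\preceq I$, and hence

$$p_aM_aM^{-1}M_a\preceq M_a.\tag{15}$$

Therefore $\varrho I\preceq2I-\sum_aM_a\preceq K\preceq2I$. With $\nu=\operatorname{tr}M^{-1}B$, identity (14) gives

$$0\le\operatorname{tr}M^{-1}(C_{k+1}-C_k)=\nu-\operatorname{tr}KC_k.$$

So $\operatorname{tr}C_k\le\nu/\varrho$, and $C_k$ converges to some $C_\infty$. The limit satisfies $\operatorname{tr}KC_\infty=\nu$, so $\operatorname{tr}C_\infty\ge\nu/2$.

By (15), $\sum_ap_a(1-p_a)\|M^{-1/2}M_az_*\|_F^2\le2\|z_*\|_F^2$. Hence

$$\nu\le2\nu_0+4\|z_*\|_F^2,\qquad \nu_0\le2\nu+4\|z_*\|_F^2.$$

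Both claimed bounds follow from $\mathbb E\|z^{(k)}\|_F^2=\|z_*\|_F^2+\operatorname{tr}C_k$.

Finally, the difference of two solutions with the same inputs has second moment $\mathcal L^k(C)$ for some $C\succeq0$. By (14), $\varrho\sum_k\operatorname{tr}\mathcal L^k(C)\le\operatorname{tr}M^{-1}C$. So the limit does not depend on the start. ∎

## C Proof of Lemma 4.1

Subtracting (2) from (13) gives

$$W_\beta^+=Q_\beta W_\beta+\alpha\ell V(X-Y),\qquad W_\mu^+=Q_\beta W_\mu+\alpha\ell V(W_\mu-Y).$$

(a) In the first identity, $\|x_i-y_i\|\le\|x_i\|\le\|w_i\|+\|z_i\|$. Since $Q_\beta+\alpha\ell V=Q_\mu$,

$$\|w_i^+\|\le\sum_j(Q_\mu)_{ij}\|w_j\|+\eta v_i\cdot(\kappa-1)\|z_i\|.$$

The weights $(Q_\mu)_{ij}$ and $\eta v_i$ are nonnegative and sum to one. Square and apply Jensen's inequality.

(b) In the second identity, the weights $(Q_\beta)_{ij}$ and $\alpha\ell v_i$ are nonnegative and sum to at most one. Jensen's inequality and (12) give

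$$[W_\mu^+]\le Q_\beta[W_\mu]+\alpha\ell V([W_\mu]+[Z_\mu]),$$

which is the claim.

(c) In the first identity, give the weight $\alpha\beta v_i$ to the vector $(1-1/\kappa)(x_i-y_i)$. The weights again sum to one, and $\|x_i-y_i\|\le\|x_i\|$. Jensen's inequality finishes the proof. ∎

## D Proof of Lemma 4.2

Write $Q=Q_\mu$. Unrolling the recursion gives

$$q^{(k)}\le B^2Q^{(k-1:0)}\mathbf 1+\eta\sum_{t=0}^{k-1}Q^{(k-1:t+1)}V^{(t)}f^{(t)}.$$

Multiply by $v^{(k)T}$ and take expectations. In the summand with index $t$, shift time by $-t$. By stationarity, the sum becomes

$$\mathbb E\Big[\Big(\eta\sum_{j=1}^kv^{(j)T}Q^{(j-1:1)}\Big)V^{(0)}f^{(0)}\Big].$$

The columns of $P^{(j)}$ sum to one, so $\eta v^{(j)T}=\mathbf 1^T(I-Q^{(j)})$. The inner sum therefore telescopes to $\mathbf 1^T-\mathbf 1^TQ^{(k:1)}\le\mathbf 1^T$. This proves the first bound.

The same telescoping gives $\eta\sum_{j=0}^k\tau_j\le1$. Since $Q^{(0)}\mathbf 1\le\mathbf 1$, stationarity gives $\tau_{j+1}\le\tau_j$. Hence $\eta(k+1)\tau_k\le1$. ∎

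## E Proof of Proposition 4.1

(a) Since $\mathcal Z_\lambda$ depends on the noise only through the $\sigma_i$, we may drive (2) with independent exact noise. Then

$$\mathcal Z_\lambda=\lim_k\mathbb E|Z_\lambda^{(k)}|_v^2=\lim_k\mathbb E|Z_\lambda^{(k)}|_D^2.$$

Apply Lemma B.1 with $\Sigma=\alpha^2\operatorname{diag}(d_i\sigma_i^2)$ and the following indices:

- For each link, $M_a=r_{ij}(e_i-e_j)(e_i-e_j)^T$ and $c_a=0$.
- For each device, $M_a=\alpha\lambda e_ie_i^T$ and $c_a=\alpha e_ig_i^T$.

Then $M=M_\lambda$ and $\mathcal N=m\mathcal R_\lambda$. By Gershgorin's theorem, $I-R\preceq2(1-r_0)I$. So $\sum_aM_a\preceq(2-r_0)I$, and we may take $\varrho=r_0$. It remains to use $d_{\min}|Z|^2\le|Z|_D^2\le d_{\max}|Z|^2$.

(b) Stack the errors in $\mathbb R^{mn}$ and tensor the link matrices with $I_n$. For device $i$, take $M_a=\alpha e_ie_i^T\otimes A_i$ and $c_a=\alpha e_i\otimes g_i$. Take $\Sigma=\alpha^2\operatorname{diag}(d_i\Sigma_i)$. Again $\varrho=r_0$, and now $\mathcal N=m\mathcal R$. ∎

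## F Proof of Theorem 4.1

By Assumption 4.3, the noise terms in $Z_\lambda^{(k)}$ are centered and mutually orthogonal given the schedule. So the conditional expectation of $[Z_\lambda^{(k)}]$ is at most $f_\lambda^{(k)}$, which is jointly stationary with the schedule. In particular, $\mathbb E|Z_\lambda^{(k)}|_v^2\le\mathcal Z_\lambda$. For exact noise, the left side converges to $\mathcal Z_\lambda$, by a time shift and monotone convergence. The rows of $Z_\lambda^{(0)}$ have norm at most $\delta/\lambda$, so $[W_\lambda^{(0)}]\le B_0^2\mathbf 1$.

**Upper bound.** Take conditional expectations in Lemma 4.1(a) and (b), given the schedule, and apply Lemma 4.2:

$$\mathbb E|W_\beta^{(k)}|_v^2\le B_0^2\tau_k+(\kappa-1)^2\mathcal Z_\beta,\qquad \mathbb E|W_\mu^{(k)}|_v^2\le B_0^2\tau_k+(\kappa-1)\mathcal Z_\mu.$$

Apply Minkowski's inequality to $X=W_\lambda+Z_\lambda$, and use $1+\sqrt{\kappa-1}\le\sqrt{2\kappa}$. This proves (6). Since $\tau_k\to0$, it also proves the upper bound in (7).

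**Lower bound.** Averaging Lemma 4.1(c) over the devices gives

$$|W_\beta^+|^2\le|W_\beta|^2-\alpha\beta|W_\beta|_v^2+\alpha\beta|X|_v^2.$$

Summing over time,

$$\frac1K\sum_{k<K}\mathbb E|W_\beta^{(k)}|_v^2\le\frac{B_0^2}{\alpha\beta K}+\frac1K\sum_{k<K}\Gamma_k^v.$$

Use $|Z_\beta|_v^2\le2|X|_v^2+2|W_\beta|_v^2$ and let $K\to\infty$. We obtain $\mathcal Z_\beta\le4\Gamma^v$. ∎

## G Proof of Theorem 4.2

**Part (a).** Independence gives $\tau_k=\frac1m\mathbf 1^TD(I-M_\mu)^k\mathbf 1$. The matrix $I-M_\mu$ is symmetric and entrywise nonnegative, so its spectral norm is its largest eigenvalue $1-\lambda_*$. Hence $\tau_k\le d_{\max}(1-\lambda_*)^k$. Combine this with Theorem 4.1, Proposition 4.1(a) and (3).

**Part (b), Step 1: A corrector.** Use the reference point $\theta^\circ$, and put $\Xi=V(G^\circ+E)$. Define

$$Z^+=PZ-\alpha(I-J)\Xi,\qquad Z^{(0)}=-\alpha\bar L^\dagger DG^\circ.$$

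Let $\mathcal H$ denote the last parenthesis in (10). We claim that

$$\sup_k\mathbb E|Z^{(k)}|^2\le5\alpha^2\mathcal H/\gamma.\tag{16}$$

On the subspace $\mathbf 1^\perp$, this recursion has the form in Lemma B.1. The link terms are as in Appendix E. Device $i$ has $M_a=0$ and $c_a=\alpha(I-J)e_ig_i^{\circ T}$, and $\Sigma=\alpha^2(I-J)\operatorname{diag}(d_i\sigma_i^2)(I-J)$. Thus $\mathcal N=m\alpha^2\mathcal H$.

If $\gamma\le1+\lambda_{\min}(R)$, the lemma applies with $\varrho=\gamma$. Otherwise $\gamma=1-\sqrt{\tilde\rho}$. From $(\mathbb EP)^2\preceq\mathbb E[P^2]$ we get $\|\bar L\|\le1+\sqrt{\tilde\rho}$. In the notation of the lemma's proof,

$$\operatorname{tr}C_{k+1}\le\tilde\rho\operatorname{tr}C_k+\operatorname{tr}B\le\tilde\rho\operatorname{tr}C_k+(1+\sqrt{\tilde\rho})\nu.$$

So again $\operatorname{tr}C_k\le\nu/\gamma$. The bound $\nu\le2\nu_0+4\|z_*\|_F^2$ needs only $I-R\preceq2I$. This proves (16).

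We also have

$$\mathbb E[L^2]\preceq(2-\gamma)\bar L.\tag{17}$$

In the first case, this follows from $0\preceq L\preceq I-R\preceq(2-\gamma)I$. In the second, it follows from $2\bar L-\mathbb E[L^2]=I-\mathbb E[P^2]\succeq(1-\tilde\rho)(I-J)\succeq\gamma\bar L$.

**Step 2: An energy inequality.** The difference $W=X-Z$ satisfies $W^+=W-LW-\alpha VN-\alpha J\Xi$. Split the increment along $J$ and $I-J$, and apply Young's inequality to each part. Since $\gamma\le1$,

$$|W^+-W|^2\le\frac2{2-\gamma}|LW|^2+\frac{2\alpha^2}\gamma|VN|^2+2\alpha^2|J\Xi|^2.$$

Let $\mathbb E_k$ condition on the past. Since $\sum_id_ig_i^\circ=0$, we have $\mathbb E_k[J\Xi]=0$ and $\mathbb E_k|J\Xi|^2\le\omega:=m^{-2}\sum_i\varsigma_i^\circ$. By (17), the terms involving $L$ contribute at most zero. Therefore

$$\mathbb E_k|W^+|^2\le|W|^2-2\alpha\langle W,DN\rangle+\frac{2\alpha^2}\gamma|N|_D^2+2\alpha^2\omega.$$

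Put $\mathcal A=\langle X,DN\rangle$. By (11) and $\alpha\beta\le\gamma/2$,

$$\frac{2\alpha}\gamma|N|_D^2\le\mathcal A,\qquad 2\langle Z,DN\rangle\le2\beta|Z|_D^2+\frac{\mathcal A}2,\qquad \mathcal A\ge\frac\mu2|W|_D^2-\mu|Z|_D^2.$$

These inequalities give

$$\mathbb E_k|W^+|^2\le\Big(1-\frac{\eta d_{\min}}4\Big)|W|^2+\frac52\alpha\beta d_{\max}|Z|^2+2\alpha^2\omega.$$

Unroll this recursion. Then use (16), $|W^{(0)}|^2\le2\Gamma_0^\circ+2|Z^{(0)}|^2$ and $|X|^2\le2|W|^2+2|Z|^2$. The coefficient of $\sup_k\mathbb E|Z^{(k)}|^2$ is at most $20\kappa\Delta+6\le26\kappa\Delta$, which proves (10). ∎

## H Proof of Theorem 4.3

The reference point is $\theta^\circ$ until Step 6. The symbol $\lesssim$ hides constants of the kind allowed in the theorem.

**Step 1: A bound valid for every schedule.** Let $q^{(k)}$ be the conditional expectation of $[X^{(k)}]$ given the schedule. Put $U=(\delta^\circ/\mu)^2+\alpha\sigma^2/\mu$. Apart from noise, row $i$ of (13) is a convex combination of the $x_j$, $x_i-y_i$ and $-g_i^\circ/\mu$, with weights $(Q_\beta)_{ij}$, $\alpha\ell v_i$ and $\eta v_i$. So $q^+\le Q_\mu q+\eta Uv$, and by induction

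$$q^{(k)}\le U\mathbf 1+\big(\max_iq_i^{(0)}\big)Q_\mu^{(k-1:0)}\mathbf 1.\tag{18}$$

We show that the expectation of the last term tends to zero. Let $u^{(k)}$ be the decreasing limit of $Q_\mu^{(k-1:-t)}\mathbf 1$ as $t\to\infty$. By stationarity, it suffices to prove $u^{(0)}=0$. Since $\tau_t\to0$, almost surely $v_i^{(k)}u_i^{(k)}=0$ for all $i,k$. Also $u_i^{(k)}\ge(r_0/2)^ku_i^{(0)}$ for $k\ge0$. By ergodicity, each device computes at some time $k\ge0$. Hence $u^{(0)}=0$.

**Step 2: A linear filter.** The matrix $\hat P=(P-\eta I)/(1-\eta)$ is doubly stochastic, with diagonal at least $r_0/2$. For an input sequence $\Upsilon$, define

$$\mathcal F(\Upsilon)^{(k)}=\eta\sum_{t\ge0}(1-\eta)^t\hat P^{(k-1:k-t)}\Upsilon^{(k-1-t)},\qquad\text{so that}\qquad \mathcal F(\Upsilon)^+=(P-\eta I)\mathcal F(\Upsilon)+\eta\Upsilon.$$

Put $H=\mathcal F(VG^\circ)$, $s=\mathcal F(v)\in[0,1]^m$ and $Z=-(H+\mathcal F(VE))/\mu$. The processes $H$ and $s$ are stationary. Let

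$$\Lambda=\eta\sum_{t\ge0}(1-\eta)^t\|\hat P^{(-1:-t)}-J\|.$$

The row average of $H$ is $\frac1m\sum_i(a_i-d_i)g_i^\circ$, and $|(I-J)H^{(0)}|\le\delta^\circ\Lambda$. The same reasoning applies to $s$. Together with orthogonality of the noise, this gives

$$\mathbb E|H|^2\le(\delta^\circ)^2(\mathcal S+\mathbb E\Lambda^2),\qquad \mathbb E|s-\bar d\mathbf 1|^2\le\mathcal S+\mathbb E\Lambda^2,\qquad \mathbb E|\mathcal F(VE)|^2\le\eta\sigma^2.\tag{19}$$

To bound $\Lambda$, we use a result of Nedić et al. (2009). Suppose finitely many doubly stochastic matrices have positive diagonals, all their positive entries are at least $\varrho$, and the union of their graphs is strongly connected. Then their product $A$ satisfies $\|A-J\|^2\le1-\varrho/(2m^2)$. For the matrices $\hat P^{(k)}$, this gives $\|A-J\|\le\vartheta$, where $\vartheta<1$ depends only on $m$ and $R$.

Going backward from iteration $-1$, cut time greedily into blocks whose active links connect the devices. Let $t_j$ be the total length of the first $j$ blocks. Then

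$$\Lambda\le\sum_{j\ge1}\vartheta^{j-1}\min\{1,\eta t_j\}.$$

If each of the $j$ most recent windows of length $l$ connects the devices, then $t_j\le jl$. So stationarity gives $\mathbb P(\lceil t_j/j\rceil>l)\le j\,\mathbb P(T>l)$, and hence $\mathbb E\min\{1,\eta t_j\}^2\le j^3\mathcal T$. By Minkowski's inequality,

$$\mathbb E\Lambda^2\lesssim\mathcal T.\tag{20}$$

**Step 3: The upper bound.** Put $W=X-Z$, $\varepsilon=\eta/r_0$, $c=\bar d/2$ and $h=2\cdot\mathbf 1-s$. Then

$$W^+=(P-r_0I)W+r_0\tilde W,\qquad h^+=(P-r_0I)h+r_0\tilde h,$$

where $\tilde w_i=w_i-(\alpha/r_0)v_in_i+\varepsilon z_i$ and $\tilde h_i=h_i+\varepsilon(s_i-v_i)$. Both $h_i$ and $\tilde h_i$ lie in $[1,2]$.

The function $(w,h)\mapsto\|w\|^2/h$ is jointly convex. The matrix $P-r_0I$ is nonnegative, with row and column sums $1-r_0$. So $\Psi=\frac1m\sum_i\|w_i\|^2/h_i$ satisfies

$$\Psi^+\le(1-r_0)\Psi+\frac{r_0}m\sum_i\frac{\|\tilde w_i\|^2}{\tilde h_i}.\tag{21}$$

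If $v_i=1$, then $\tilde w_i=(1-\varepsilon\kappa)w_i+\varepsilon(\kappa-1)(w_i-y_i)$, and we apply Jensen's inequality and (12). If $v_i=0$, we apply Young's inequality to $w_i+\varepsilon z_i$. In both cases,

$$\|\tilde w_i\|^2\le(1-\varepsilon v_i+\varepsilon c/4)\|w_i\|^2+\varepsilon(\kappa+4/c)\|z_i\|^2.$$

Moreover, $h_i(1-\varepsilon v_i+\varepsilon c/4)-\tilde h_i\le\varepsilon(c/2-s_i)$. Therefore

$$\frac{1-\varepsilon v_i+\varepsilon c/4}{\tilde h_i}\le\frac1{h_i}\Big(1-\frac{\varepsilon c}4+\frac{3\varepsilon c}4\mathbb 1\{s_i<c\}\Big).$$

Substituting in (21) gives

$$\Psi^+\le\Big(1-\frac{\eta c}4\Big)\Psi+\frac{3\eta c}{4m}\sum_i\mathbb 1\{s_i<c\}\|w_i\|^2+\eta(\kappa+4/c)|Z|^2.$$

Use $\|w_i\|^2\le2\|x_i\|^2+2\|z_i\|^2$. The event $\{s_i<c\}$ depends only on the schedule, so (18) applies on it. Since $|X|^2\le4\Psi+2|Z|^2$, we obtain

$$\Gamma^\circ\lesssim\sup_k\mathbb E|Z^{(k)}|^2+\frac Um\sum_i\mathbb P(s_i<c).$$

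By Chebyshev's inequality, the average probability is at most $\min\{1,\mathbb E|s-\bar d\mathbf 1|^2/c^2\}$. Now (19) and (20) give

$$\Gamma^\circ\lesssim\alpha\sigma^2+\mathcal S+\mathcal T.\tag{22}$$

**Step 4: The error dominates the filter.** Assume (i)–(iii) from now on. We have $W^+=(1-\eta)\hat PW+\alpha(\mu X-VN)$, and $|\mu X-VN|\le\beta|X|$ by (11). Thus

$$|W^+|\le(1-\eta)|W|+\eta\kappa|X|.$$

Taking $L^2$ norms gives $\limsup_k\mathbb E|Z^{(k)}|^2\le(1+\kappa)^2\Gamma^\circ$.

The terms $H$ and $\mathcal F(VE)$ are orthogonal. By exactness,

$$\mathbb E|J\mathcal F(VE)^{(k)}|^2\to\frac\eta{(2-\eta)m^2}\sum_id_i\sigma_i^2.$$

Therefore

$$\mathbb E|H|^2+\alpha\sigma^2\lesssim\Gamma^\circ.\tag{23}$$

**Step 5: The filter detects both statistics.** Let $\chi>0$ be the smallest norm among the sums in (iii). Singletons give $\|g_i^\circ\|\ge\chi$. By (ii),

$$\mathbb E|JH|^2=\frac1{m^2}\sum_i\operatorname{Var}(a_i)\|g_i^\circ\|^2,$$

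so $\mathcal S\lesssim\mathbb E|H|^2$. The identity $\eta VG^\circ=H^+-(1-\eta)\hat PH$ gives $\eta^2\lesssim\mathbb E|H|^2$.

Put $\tilde H=H-\operatorname{diag}(a_i-d_i)G^\circ$. This process is stationary, and $\mathbb E|\tilde H|^2\lesssim\mathbb E|H|^2$ by the bound on $\mathcal S$. In an iteration with no active link leaving a set $S$, we have $\mathbf 1_S^TP=\mathbf 1_S^T$. Hence

$$\mathbf 1_S^T\tilde H^+=(1-\eta)\mathbf 1_S^T\tilde H+\eta\sum_{i\in S}d_ig_i^{\circ T}.$$

On the event $\{T>l\}$, some nonempty proper set $S$ has no such link in iterations $-l,\dots,-1$. Let $\psi(l)=1-(1-\eta)^l$. Iterating the last identity shows that, on this event,

$$m\big(|\tilde H^{(0)}|+|\tilde H^{(-l)}|\big)\ge\chi\psi(l).$$

By stationarity, $\mathbb P(T>l)\le2\,\mathbb P\big(2m|\tilde H^{(0)}|/\chi\ge\psi(l)\big)$. Multiply by $\psi(l)^2-\psi(l-1)^2$ and sum over $l\ge1$:

$$\mathbb E\,\psi(T-1)^2\le\frac{8m^2}{\chi^2}\,\mathbb E|\tilde H|^2.$$

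Since $\min\{1,\eta T\}\le\eta+2\psi(T-1)$, we conclude that $\mathcal T\lesssim\mathbb E|H|^2$. With (23), this gives

$$\alpha\sigma^2+\mathcal S+\mathcal T\lesssim\Gamma^\circ.\tag{24}$$

**Step 6: Returning to $\theta^\star$.** Each of $\Gamma$ and $\Gamma^\circ$ is at most twice the other plus $2\|\theta^\circ-\theta^\star\|^2$. So (22) proves the upper bound. For the lower bound, by (24) it remains to show $\|\theta^\circ-\theta^\star\|^2\lesssim\Gamma$.

Take $\theta^\star$ as the reference point. The average model $\bar\theta$ satisfies

$$\mathbb E\bar\theta^{(k+1)}-\mathbb E\bar\theta^{(k)}=-\frac\alpha m\sum_i\Big(d_ig_i+\mathbb E\big[v_i^{(k)}n_i^{(k)}\big]\Big).$$

By (18), $\mathbb E\bar\theta^{(k)}$ is bounded, so the time average of the left side tends to zero. Since $\|n_i\|\le\beta\|x_i\|$, it follows that $\|\frac1m\sum_id_ig_i\|\le\beta\sqrt\Gamma$. The first inequality in (8) then gives $\|\theta^\circ-\theta^\star\|^2\le\kappa^2\Gamma/\bar d^{\,2}$. ∎
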